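# Certified Gradient Step Denoisers: Universal Convolutional Priors for Plug-and-Play CT Reconstruction at Every Image Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of DeepSPIM and of related plug-and-play methods assumes that the residual of the denoiser is a gradient field with Lipschitz constant $L<1$. Spectral normalization enforces only the Lipschitz bound, and gradient step networks enforce only the gradient structure. In this paper, we construct an explicit convolutional network, with one latent channel and periodic boundary conditions, that has both properties for all weights, all inputs and all image sizes. We prove that this guarantee costs no expressive power. The maps that these networks approximate in root mean square error, on bounded intensities and uniformly in the image size, are exactly the quasi-local $L$-Lipschitz gradient fields. Without the gradient requirement, the same holds for spectrally normalized DnCNN with three channels and $3\times3$ kernels. For every stationary image and noise model with finite variance, each architecture therefore comes arbitrarily close, on large images, to the least mean square error that its constraint permits. Certified one-layer ridge denoisers can be worse by a factor that is unbounded as $L\to1$. The approximating networks may be very large.

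**AMS subject classifications:** 94A08, 68U10, 68T07, 41A29

**Key words:** Plug-and-play, gradient step denoiser, spectral normalization, universal approximation, sparse-view reconstruction.

## 1 Introduction

Sparse-view computed tomography (CT) lowers the radiation dose by measuring only a few projections. The data take the form

$$f=Ru+\xi, \tag{1.1}$$

where $u$ is the image, $R$ is the projection matrix and $\xi$ is noise. Since $R$ has a large null space, the reconstruction depends heavily on the prior. Plug-and-play (PnP) methods [20] supply the prior through a trained denoiser $D$. The method DeepSPIM of Wei *et al.* [22] does this without solving linear systems in $R$. Its analysis, following Hurault *et al.* [11], assumes that $D=I-\nabla g$, where $\nabla g$ is $L$-Lipschitz and $L<1$. Three categories of networks address this assumption.

The first category controls the Lipschitz constant. Ryu *et al.* [18] introduced real spectral normalization (RealSN), which bounds the operator norm of every convolution, and DeepSPIM uses a DnCNN [23] trained in this way. Anil *et al.* [3] and Neumayer *et al.* [16] found limitations of norm-constrained ReLU networks. Recently, Goujon [7] proved that such networks are nevertheless dense in the Euclidean 1-Lipschitz maps, and Murari *et al.* [15] proved vector-valued universality for several 1-Lipschitz architectures. These theorems concern general weight matrices on a space of fixed dimension. Moreover, normalization does not produce a gradient field, as a one-pixel shift shows.

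The second category controls the gradient structure. Hurault *et al.* [10, 11] differentiate a scalar network and penalize its Hessian on training samples, which gives no bound at other inputs. Learned proximal networks [6, 17] differentiate an input convex network. They are proximal maps by construction, but the construction does not impose the required Lipschitz bound.

The third category controls both. The ridge regularizers of Goujon *et al.* [8, 9] have certified curvature and a single hidden layer. Kinoshita and Toyoizumi [12] obtain two-sided curvature bounds from the Legendre–Fenchel transform of an input convex network. This is the closest earlier construction. Its output is defined as the solution of an optimization problem, and a truncated solver need not return a gradient field.

To our knowledge, no explicit convolutional architecture has been shown both to satisfy the assumption for all weights and to approximate all local denoisers that satisfy it. This paper gives such an architecture and makes three contributions.

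- We construct a finite network whose residual is an exact gradient with Lipschitz constant at most $L$. The certificate depends only on the weights, the kernel radius and the depth.
- We determine the closure of this class uniformly in the image size. We do the same for RealSN DnCNN, for which three channels suffice. Both results use periodic boundaries, bounded intensities and root mean square error.
- We show that both classes asymptotically reach the optimal constrained denoising error for stationary models of finite variance, and that certified one-layer gradient step denoisers do not.

We use several known ideas. Two-sided curvature bounds through envelopes go back to Lasry and Lions [13], and the tangent planes in Appendix A.3 come from smooth convex interpolation [19]. Soft maxima of affine functions approximate convex functions by [5]. Ablin *et al.* [1] studied first derivatives of truncated minimization, whereas we need second derivatives uniformly in the dimension. The path in Appendix A.4 is the classical interpolation of a contraction in twice the dimension [2].

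Section 2 presents the network and the main theorems. Section 3 gives two applications, and Section 4 concludes. All proofs are in Appendix A.

## 2 Method

This section recalls DeepSPIM, defines the network and the target class, and then states the results.

### 2.1 Reconstruction model

An image of size $n$ is a real function on $\mathbb Z_n^2=(\mathbb Z/n\mathbb Z)^2$, and all convolutions are periodic. We write $\|\cdot\|$ for the Euclidean norm or its operator norm, and $Q_r=\{-r,\dots,r\}^2$. Thus $\|x\|/n$ is the root mean square of $x$.

For $\alpha,\beta,\lambda>0$ with $\alpha\ge\beta\|R\|^2$, DeepSPIM is the iteration

$$\begin{aligned}
u^{k+1}&=D\Big(u^k-\frac\beta\alpha R^{\mathrm T}(Ru^k-v^k+b^k)\Big),\\
v^{k+1}&=\frac{\lambda f+\beta Ru^{k+1}+\beta b^k}{\lambda+\beta},\\
b^{k+1}&=b^k+Ru^{k+1}-v^{k+1}.
\end{aligned} \tag{2.1}$$

We call $N=I-D$ the *residual*. The hypothesis of [22] is the following.

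**Assumption 2.1.** $N=\nabla g$, where $g\in C^2$ is bounded from below and $\nabla g$ is $L$-Lipschitz with $L<1$.

Under this assumption, $D$ is the proximal map of $F/\alpha$ by [10, 11], where

$$F=\alpha\Big(\big(\tfrac12\|\cdot\|^2-g\big)^*-\tfrac12\|\cdot\|^2\Big)$$

and $*$ denotes the convex conjugate. The associated reconstruction energy is

$$E(u)=F(u)+\frac\lambda2\|Ru-f\|^2. \tag{2.2}$$

### 2.2 The proposed certified denoiser

The hidden state is $z=(u,s)$, where $u$ is an image channel and $s$ is a latent channel. The parameters $\theta$ consist of:

- convolutions $W_1,\dots,W_J$ from two channels to one, with kernels supported in $Q_d$, where $d\ge1$;
- gains $a_j\ge0$ and biases $b_j\in\mathbb R$;
- a scale $\kappa\ge1$ and a depth $K\ge1$.

With the softplus function $\phi(t)=\log(1+e^t)$, set

$$\begin{aligned}
V(z)&=\sum_{p\in\mathbb Z_n^2}\Big[\frac{\kappa^2}2\cos\frac{u_p}\kappa+\sum_{j=1}^Ja_j\,\phi\big((W_jz)_p+b_j\big)\Big],\\
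\Phi(x,z)&=\frac12\|x-u\|^2+\frac14\|s\|^2+V(z).
\end{aligned} \tag{2.3}$$

Let $|W_j|$ be the sum of the absolute values of the kernel entries of $W_j$. Define

$$M=2+\kappa+\sum_ja_j\big(|W_j|+|W_j|^2+|W_j|^3\big),\qquad \delta=208\,dMK^2e^{-K/(2M)}. \tag{2.4}$$

**Algorithm 1.** Certified gradient step denoiser.

1. **Given** $x$, $\theta$ and $L\in(0,1)$.
2. **Initialize** $z_0=(x,0)$.
3. **For** $k=0,\dots,K-1$, set $z_{k+1}=z_k-M^{-1}\nabla_z\Phi(x,z_k)$.
4. Set $G_K(x)=\Phi(x,z_K(x))$ and $g_\theta=LG_K/(1+\delta)$.
5. **Return** $D(x)=x-N_\theta(x)$, where $N_\theta=\nabla g_\theta$ is computed by backpropagation through all $K$ layers.

We call $N_\theta$ a *certified network with constant $L$*. It is a finite composition of convolutions and pointwise operations, with no stopping test.

The network reads out the energy instead of the state, so it is a gradient at every depth. The difficulty is the Hessian of $G_K$, which contains the second derivatives of all layers. We shall see that these are multiplied by a backpropagated signal that is small at every pixel.

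We also study the architecture used in [22]. A *RealSN DnCNN with constant $L$* is a map

$$x\mapsto L\,(C_K\circ\mathrm{ReLU}\circ C_{K-1}\circ\cdots\circ\mathrm{ReLU}\circ C_1)(x). \tag{2.5}$$

Here each $C_k$ is a multichannel $3\times3$ convolution, of operator norm at most one for every $n$, plus one bias per channel. The input and output have one channel.

### 2.3 Assumptions on the target denoiser

One convolutional network acts on images of all sizes. We therefore compare it with a family $N=(N_n)_{n\ge1}$, where $N_n$ acts on images of size $n$.

**Definition 2.1.** The family $N$ is *approximable* by a class of families if, for all $A,\varepsilon>0$, a single member $N'$ of the class satisfies

$$\|N'_n(x)-N_n(x)\|\le\varepsilon n\qquad\text{for all }n\text{ and all }x\text{ with }\|x\|_\infty\le A. \tag{2.6}$$

The family is *local* if there are $r\ge1$ and a continuous function $\nu$ such that $N_n(x)_p=\nu\big((x_{p+q})_{q\in Q_r}\big)$ for all $n,x,p$. It is *quasi-local* if it is approximable by local families.

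Both network classes in Section 2.2 consist of local families. Quasi-locality is thus necessary for approximation by either class.

### 2.4 Theoretical results

Theorem 2.1 is the certificate.

**Theorem 2.1.** *For every $\theta$, every $n$ and every image $x$ of size $n$,*

$$\|\nabla^2G_K(x)\|\le1+\delta .$$

*The potential $g_\theta$ is real analytic and bounded from below. Hence every certified network satisfies Assumption 2.1.*

Appendix A.2 contains the proof. By (2.4), $\delta\le\varepsilon$ once $K\ge4M\log(2000\,dM^3/\varepsilon)$. The depth that makes the normalization in Algorithm 1 negligible is therefore independent of the image size.

The next theorem is the main result. It shows that the certificate excludes nothing that locality and the two properties do not already exclude.

**Theorem 2.2.** *Let $0<L<1$. A family $N$ is approximable by certified networks with constant $L$ if and only if*

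- *$N$ is quasi-local, and*
- *every $N_n$ is an $L$-Lipschitz gradient field.*

Appendix A.3 contains the proof. The analogous statement for DnCNN needs no growth in the number of channels or the kernel size.

**Theorem 2.3.** *Let $L>0$. A family $N$ is approximable by RealSN DnCNNs with constant $L$ and at most three channels if and only if*

- *$N$ is quasi-local, and*
- *every $N_n$ is $L$-Lipschitz.*

*All convolutions except the first and last can be chosen orthogonal.*

Appendix A.4 contains the proof. The networks in Theorem 2.3 need not be gradient fields, even when the target is one.

For denoising error, the locality assumption can be removed. Let $(X,Y)$ be a jointly stationary pair of real random fields on $\mathbb Z^2$ with finite second moments, representing the clean and noisy images. Let $X^{(n)},Y^{(n)}$ be their restrictions to $\{1,\dots,n\}^2$, and put

$$\mathcal E_n(N)=n^{-2}\,\mathbb E\,\big\|Y^{(n)}-N(Y^{(n)})-X^{(n)}\big\|^2 .$$

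Let $\mathcal E_{\rm Lip}(L)$ be the infimum of $\mathcal E_n(N)$ over all $n$ and all $L$-Lipschitz maps $N$. Let $\mathcal E_{\rm grad}(L)$ be the same infimum over $L$-Lipschitz gradient fields. These competitors may be nonlocal and may depend on $n$.

**Theorem 2.4.** *For every such pair $(X,Y)$ and every $0<L<1$,*

$$\inf_{\text{certified }N}\ \limsup_{n\to\infty}\mathcal E_n(N)=\mathcal E_{\rm grad}(L),\qquad
\inf_{\text{three-channel RealSN }N}\ \limsup_{n\to\infty}\mathcal E_n(N)=\mathcal E_{\rm Lip}(L),$$

*where both infima run over networks with constant $L$.*

Appendix A.5 contains the proof. Wei *et al.* [22] adopt RealSN on empirical evidence that it preserves denoising quality. The second identity makes this precise for networks of unrestricted depth: normalizing each layer costs no more than the Lipschitz bound itself.

## 3 Applications

We first apply the results to DeepSPIM and then compare them with one-layer certified denoisers.

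### 3.1 DeepSPIM with a certified denoiser

**Proposition 3.1.** *Let $\alpha\ge\beta\|R\|^2$, and run (2.1) with $D=I-N_\theta$ for a certified network $N_\theta$.*

1. *If $\lambda<\beta$, then $\sum_k\|\nabla E(u^k)\|^2<\infty$. In particular, every cluster point of $(u^k)$ is stationary for (2.2).*
2. *Let $\lambda>0$ be arbitrary. Suppose that $N_\theta$ approximates a family $N$ as in (2.6). Let $\tilde u^k$ be generated with $I-N_n$ from the same initial state, and suppose its first $k$ denoiser inputs have entries in $[-A,A]$. Then $\|u^k-\tilde u^k\|\le5^k\varepsilon n/2$, for every $R$, $f$ and $n$.*

Appendix A.6 contains the proof. The first part is a standard descent argument, as in [21, 22], which now needs no unverified property of the network. We include it rather than quote [22, Theorem 2.2] for two reasons. Strong convexity gives inequality (A.10) of that paper only with an additional factor $1/2$, and descent yields stationary points rather than minimizers.

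### 3.2 Comparison with one-layer certified denoisers

A certified ridge residual has the form

$$N(x)=\sum_jw_j\,\psi_j\big(\langle w_j,x\rangle\big),\qquad \sum_jw_jw_j^{\mathrm T}\preceq I,\qquad \operatorname{Lip}(\psi_j)\le1, \tag{3.1}$$

with finitely many terms. This is the gradient step of a ridge potential of the type used in [8, 9], with the usual spectral certificate. We allow arbitrary $w_j$, so (3.1) need not be convolutional.

**Proposition 3.2.** *Let $X_{ik}=\zeta_i\zeta'_k$ and $Y=X+\xi$, where all $\zeta_i,\zeta'_k,\xi_{ik}$ are independent standard Gaussian variables. Then*

- *$\mathcal E_{\rm grad}(L)\le(1-L)^2$ for $0<L<1$;*
- *$\mathcal E_n(N)\ge1/100$ for every $n$ and every $N$ of the form (3.1).*

Appendix A.7 contains the proof. For the value $L=0.99$ used in [22], Theorem 2.4 gives certified networks whose advantage over every residual (3.1) on large images from this model is at least 20 dB, up to an arbitrarily small loss.

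## 4 Conclusion

The usual assumption on a PnP denoiser combines a gradient structure with a Lipschitz bound. We have shown that an explicit convolutional network can enforce both at every image size and still approximate every quasi-local denoiser with these properties. We have also shown that three channels make RealSN DnCNN universal under the Lipschitz bound alone.

These results concern expressive power. Our proofs use a number of filters, or of layers, that grows exponentially with the area of an auxiliary block. We have not studied training and report no experiments. It remains to determine which image priors admit certified networks of moderate size.

## Appendix A

### A.1 Reduction to local families

Let $B=\{1,\dots,\ell\}^2$, identified with $\mathbb Z_\ell^2$ when a map $N_\ell$ is applied. For $p\in\mathbb Z_n^2$, let $P_px=(x_{p+q})_{q\in B}$. For every $n$, including $n<\ell$, we have $\sum_pP_p^{\mathrm T}P_p=\ell^2I$. Consequently,

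$$\Big\|\ell^{-2}\sum_pP_p^{\mathrm T}y_p\Big\|^2\le\ell^{-2}\sum_p\|y_p\|^2\qquad(y_p\in\mathbb R^B). \tag{A.1}$$

Given an $L$-Lipschitz map $N^0:\mathbb R^B\to\mathbb R^B$, define its *block average*

$$\bar N(x)=\ell^{-2}\sum_pP_p^{\mathrm T}N^0(P_px). \tag{A.2}$$

This family is local, and it is $L$-Lipschitz for every $n$ by (A.1). If $N^0=\nabla\psi$, then $\bar N$ is the gradient of $\ell^{-2}\sum_p\psi(P_px)$.

Suppose that $N'$ is local with radius $r$ and that its rule is bounded by $S$ on $[-A,A]^{Q_r}$. Let $\ell>2r$ and $B^\circ=\{r+1,\dots,\ell-r\}^2$. The vectors $N'_\ell(P_px)$ and $P_pN'_n(x)$ agree on $B^\circ$. Since $|B\setminus B^\circ|\le4r\ell$,

$$\|N'_\ell(P_px)-P_pN'_n(x)\|\le4S\sqrt{r\ell}\qquad(\|x\|_\infty\le A). \tag{A.3}$$

Now let $N$ be quasi-local with every $N_n$ being $L$-Lipschitz. Choose a local $N'$ satisfying (2.6), and let $\bar N$ be the block average of $N^0=N_\ell$. By (A.1) and (A.3),

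$$\|\bar N(x)-N_n(x)\|\le\big(2\varepsilon+4S\sqrt{r/\ell}\big)n\qquad(\|x\|_\infty\le A).$$

Taking $\ell$ large shows that sufficiency in Theorems 2.2 and 2.3 need only be proved for local families.

Necessity in both theorems follows from the locality of the networks and from Theorem 2.1. Indeed, for fixed $n$, the Lipschitz bound and the vanishing of integrals around closed curves both pass to locally uniform limits.

### A.2 Proof of Theorem 2.1

*Proof.* Analyticity is clear, and $G_K\ge-\kappa^2n^2/2$ because $\phi\ge0$.

The first three derivatives of $\phi$ are bounded by one, and $\phi''\ge0$. Both $W_j$ and $W_j^{\mathrm T}$ have norm at most $|W_j|$ in $\ell^2$ and in $\ell^\infty$. Therefore

$$\|\nabla V\|_\infty\le M,\qquad\|\nabla^2V\|\le M-1,\qquad
|\nabla^3V[\chi,w,w']|\le M\|\chi\|_\infty\|w\|\|w'\|. \tag{A.4}$$

The Hessian $H(z)=\nabla_z^2\Phi=\operatorname{diag}(I,\tfrac12I)+\nabla^2V(z)$ satisfies $\frac12I\preceq H\preceq MI$. Put $q=1-1/(2M)$ and $\Gamma=13dK$. Since $M\ge3$, we have $q\ge5/6$.

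*Step 1: pixelwise decay.* Consider a product of $k\le2K$ matrices $I-\bar H/M$, where each $\bar H$ is an average of values of $H$. Its operator norm is at most $q^k$. Each factor couples only pixels at distance at most $2d$ in each coordinate. Thus a row of the product has at most $2(4dk+1)^2$ nonzero entries. By the Cauchy–Schwarz inequality, its norm on $\ell^\infty$ is at most

$$\sqrt2\,(4dk+1)q^k\le\Gamma q^k. \tag{A.5}$$

Let $\varrho_k=\nabla_z\Phi(x,z_k)$. Then $\varrho_0=\nabla V(z_0)$ and $\varrho_{k+1}=(I-\bar H_k/M)\varrho_k$, where $\bar H_k$ is the average of $H$ over the segment $[z_k,z_{k+1}]$. Hence, for $k\le K$,

$$\|\varrho_k\|_\infty\le\Gamma Mq^k,\qquad\|\varrho_k\|\le\sqrt2\,nMq^k. \tag{A.6}$$

*Step 2: first variations.* Fix an image $h$ with $\|h\|=1$. Let dots denote derivatives along $x+th$ at $t=0$, and write $H_k=H(z_k)$. Then

$$\dot\varrho_k=H_k\dot z_k-(h,0),\qquad\dot z_{k+1}=(I-H_k/M)\dot z_k+(h,0)/M.$$

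Since $\dot z_0=(h,0)$ and $2q+1/M=2$, induction gives $\|\dot z_k\|\le2$. Moreover,

$$\dot\varrho_{k+1}=(I-H_k/M)\dot\varrho_k+(H_{k+1}-H_k)\dot z_{k+1}.$$

By (A.4), $\|\dot\varrho_0\|\le M$ and $\|H_{k+1}-H_k\|\le M\|z_{k+1}-z_k\|_\infty=\|\varrho_k\|_\infty$. It follows that

$$\|\dot\varrho_K\|\le Mq^K+2K\Gamma Mq^{K-1}\le3K\Gamma Mq^K. \tag{A.7}$$

*Step 3: second variations.* The chain rule gives

$$\ddot G_K=\mathcal Q+\langle\varrho_K,\ddot z_K\rangle,\qquad
\mathcal Q=1-2\langle h,\dot u_K\rangle+\langle H_K\dot z_K,\dot z_K\rangle .$$

On the one hand, $\mathcal Q\ge1-2\|\dot u_K\|+\frac12\|\dot u_K\|^2\ge-1$. On the other hand, (A.7) yields

$$\mathcal Q=1-\langle H_K\dot z_K,\dot z_K\rangle+2\langle\dot\varrho_K,\dot z_K\rangle\le1+12K\Gamma Mq^K.$$

Next, $\ddot z_0=0$ and

$$\ddot z_{k+1}=(I-H_k/M)\ddot z_k-M^{-1}\nabla^3V(z_k)[\,\cdot\,,\dot z_k,\dot z_k].$$

Therefore

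$$\langle\varrho_K,\ddot z_K\rangle=-\frac1M\sum_{k=0}^{K-1}\nabla^3V(z_k)[\chi_k,\dot z_k,\dot z_k],\qquad
\chi_k=\Big(I-\frac{H_{k+1}}M\Big)\cdots\Big(I-\frac{H_{K-1}}M\Big)\varrho_K ,$$

where the product is empty for $k=K-1$. Each $\chi_k$ is obtained from $\varrho_0$ by between $K$ and $2K$ factors of the type in Step 1. Thus $\|\chi_k\|_\infty\le\Gamma Mq^K$, and (A.4) gives

$$|\langle\varrho_K,\ddot z_K\rangle|\le4K\Gamma Mq^K.$$

Altogether, $|\ddot G_K|\le1+16K\Gamma Mq^K\le1+\delta$. The Hessian is symmetric, so this proves the theorem. □

We record a consequence. We have $\dot G_K=\langle x-u_K,h\rangle+\langle\varrho_K,\dot z_K\rangle$. Strong convexity also gives $\|z_K-\hat z\|\le2\|\varrho_K-\nabla_z\Phi(x,\hat z)\|$ for every $\hat z=(\hat u,\hat s)$. By (A.6),

$$\|\nabla G_K(x)-(x-\hat u)\|\le6nMq^K+2\|\nabla_z\Phi(x,\hat z)\|. \tag{A.8}$$

### A.3 Proof of Theorem 2.2

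*Proof.* By Appendix A.1, assume that $N$ is local with radius $r$. Fix $A$ and $c\in(0,1)$, and put $\hat N=(c/L)N$. Let $S$ bound the rule of $\hat N$ on $[-A,A]^{Q_r}$. We construct parameters for which $(x-\hat N(x),\hat s)$ is almost stationary for $\Phi(x,\cdot)$, with a suitable $\hat s$.

*Step 1: tangent planes on a block.* Take $\ell>2r$ and write $\hat N_\ell=\nabla\psi$. For $y\in\mathbb R^B$, define

$$U(y)=y-\nabla\psi(y),\qquad T(y)=\tfrac12\big(y+\nabla\psi(y)\big),$$

$$\gamma(y)=\psi(y)-\tfrac12\|\nabla\psi(y)\|^2+\tfrac14\|U(y)\|^2,\qquad
\Lambda_y(w)=\gamma(y)+\langle T(y),w-U(y)\rangle .$$

The map $T$ is 1-Lipschitz. For two points $y,y'$, put

$$\Delta=y-y',\qquad\Delta'=\nabla\psi(y)-\nabla\psi(y'),\qquad\mathcal D=\psi(y)-\psi(y')-\langle\nabla\psi(y'),\Delta\rangle .$$

Expanding the squares gives

$$\omega(y,y'):=\gamma(y)-\Lambda_{y'}(U(y))=\mathcal D+\tfrac14\|\Delta\|^2-\tfrac12\langle\Delta,\Delta'\rangle-\tfrac14\|\Delta'\|^2 .$$

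The function $\psi+\frac c2\|\cdot\|^2$ is convex with $2c$-Lipschitz gradient. The standard lower bound for its Bregman distance is

$$\mathcal D+\frac c2\|\Delta\|^2\ge\frac1{4c}\|\Delta'+c\Delta\|^2 .$$

Also $\mathcal D\le\frac12\|\Delta\|^2$. With $\mu=(1-c)/4$, we obtain

$$\mu\|y-y'\|^2\le\omega(y,y')\le2\|y-y'\|^2. \tag{A.9}$$

*Step 2: the parameters.* Choose $y_1,\dots,y_J\in[-A,A]^B$ such that every point of this cube is within distance one of some $y_j$. Write $\Lambda_j=\Lambda_{y_j}$. For $\eta>0$, set $s_*=2/(\ell^2\eta)$ and define

$$a_j=\frac2{J\ell^2},\qquad(W_jz)_p+b_j=J\Big(\Lambda_j(P_pu)-\frac{s_p-s_*}\eta\Big).$$

These are convolutions supported in $Q_\ell$, and they do not depend on $n$.

Fix $x$ with $\|x\|_\infty\le A$, and put $\hat u=x-\hat N(x)$. At each pixel, choose $t_p\in\mathbb R$ so that the numbers

$$\pi_{pj}=2\phi'\big(J(\Lambda_j(P_p\hat u)-t_p)\big)$$

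sum to one over $j$. This is possible because their sum decreases continuously from $2J$ to zero as $t_p$ increases.

Since $\pi_{pj}\le1$, we have $t_p\ge\Lambda_j(P_p\hat u)$ for every $j$. The inequalities $\phi'(t)\le e^t$ and $te^{-Jt}\le1/(eJ)$ then give

$$\sum_j\pi_{pj}\big(t_p-\Lambda_j(P_p\hat u)\big)\le2/e<1. \tag{A.10}$$

In particular, $t_p$ is within one of $\max_j\Lambda_j(P_p\hat u)$. Hence $|t_p|\le C_\ell$, where $C_\ell$ is independent of $n,x,p,\eta,\kappa$.

Set $\hat s_p=s_*+\eta t_p$ and $\hat z=(\hat u,\hat s)$. Direct differentiation gives

$$\begin{aligned}
\partial_{s_p}\Phi(x,\hat z)&=\frac{\hat s_p}2-\frac1{\ell^2\eta}=\frac{\eta t_p}2,\\
\nabla_u\Phi(x,\hat z)&=\hat u-x-\frac\kappa2\sin\frac{\hat u}\kappa+\ell^{-2}\sum_pP_p^{\mathrm T}\bar T_p,
\qquad\bar T_p=\sum_j\pi_{pj}T(y_j).
\end{aligned} \tag{A.11}$$

*Step 3: the active planes have nearly the right slope.* Fix $p$, let $y=P_px$, and choose $i$ with $\|y-y_i\|\le1$. By (A.3),

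$$P_p\hat u=U(y)+e_p,\qquad e_p=\nabla\psi(y)-P_p\hat N(x),\qquad\|e_p\|\le4S\sqrt{r\ell}.$$

Using $t_p\ge\Lambda_i(P_p\hat u)$ and (A.9), we find

$$\begin{aligned}
t_p-\Lambda_j(P_p\hat u)&\ge\omega(y,y_j)-\omega(y,y_i)+\langle T(y_i)-T(y_j),e_p\rangle\\
&\ge\mu\|y-y_j\|^2-2-(\|y-y_j\|+1)\|e_p\|.
\end{aligned}$$

Let $\sigma_p^2=\sum_j\pi_{pj}\|y-y_j\|^2$. Averaging over $j$ and applying (A.10) gives

$$\mu\sigma_p^2\le3+(\sigma_p+1)\|e_p\|.$$

It follows that

$$\Big\|\bar T_p-\tfrac12P_p\big(x+\hat N(x)\big)\Big\|\le\sigma_p+\tfrac12\|e_p\|\le C\sqrt\ell,$$

where $C$ depends only on $c,S,r$. By (A.1), the last sum in (A.11), with its factor $\ell^{-2}$, is within $Cn/\sqrt\ell$ of $(x+\hat N(x))/2$.

*Step 4: conclusion.* We have the identity

$$\hat u-x-\tfrac12\hat u+\tfrac12\big(x+\hat N(x)\big)=0,$$

and $|t-\kappa\sin(t/\kappa)|\le|t|^3/(6\kappa^2)$. Thus (A.8) and (A.11) give

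$$\frac1n\|\nabla G_K(x)-\hat N(x)\|\le6Mq^K+\frac{2C}{\sqrt\ell}+\frac{(A+S)^3}{6\kappa^2}+\eta C_\ell .$$

Choose $c$ close to one, then $\ell$ large, then $\eta$ small and $\kappa$ large. These choices fix $M$. Finally take $K$ large, so that both $Mq^K$ and $\delta$ are small. Since $N_\theta=L\nabla G_K/(1+\delta)$ and $L\hat N=cN$, inequality (2.6) follows. □

### A.4 Proof of Theorem 2.3

*Proof.* By scaling and Appendix A.1, assume that $L=1$ and that $N$ is local with radius $r$. Fix $A$, and let $S$ bound its rule on $[-A,A]^{Q_r}$. All inputs below satisfy $\|x\|_\infty\le A$.

It suffices to compose three types of operations on three channels:

- orthogonal $3\times3$ convolutions;
- addition of a bias;
- replacement of the third channel by its maximum with a constant.

Indeed, the values in any finite composition are bounded uniformly in $n$ and $x$. A large bias therefore lets any chosen channel pass unchanged through a ReLU, and the next layer removes that bias.

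*Step 1: a path driven by tangent planes.* Take $\ell>2r$, $0<c<1-2r/\ell$ and $0<t_0<\pi/4$. For $t\in[t_0,\pi/2-t_0]$, the first two channels will follow

$$z(t)=\big(x\cos t,\ cN(x)\sin t\big).$$

Let $\Pi_pz$ consist of the first channel on $p+B$ and the second on $p+B^\circ$. Then $\Pi_pz(t)=Z_t(P_px)$, where

$$Z_t(y)=\big(y\cos t,\ c\,N_\ell(y)|_{B^\circ}\sin t\big).$$

Define the indefinite quadratic form

$$\Psi_t(Z)=\frac{\tan t}{2|B|}\|Z^{(1)}\|^2-\frac{\cot t}{2|B^\circ|}\|Z^{(2)}\|^2 .$$

Each pixel is counted $|B|$ times in the first channel and $|B^\circ|$ times in the second. Hence

$$z'(t)=-\sum_p\Pi_p^{\mathrm T}\nabla\Psi_t\big(\Pi_pz(t)\big). \tag{A.12}$$

Since $N_\ell$ is 1-Lipschitz and $c^2<|B^\circ|/|B|$, there are constants $\mu,C>0$, uniform in $t$, such that

$$\mu\|y-y'\|^2\le\Psi_t\big(Z_t(y)-Z_t(y')\big)\le C\|y-y'\|^2. \tag{A.13}$$

From here on, $C$ may depend on $N,A,\ell,c,t_0$, but not on $h,\eta,n,x,t$.

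Let $y_1,\dots,y_J$ be an $h$-net of $[-A,A]^B$. The functions

$$\Lambda_{j,t}(Z)=\Psi_t(Z)-\Psi_t\big(Z-Z_t(y_j)\big)$$

are affine, with slopes $\nabla\Psi_t(Z_t(y_j))$. Put $m_p(t)=\max_j\Lambda_{j,t}(\Pi_pz(t))$. If $\Lambda_{j,t}(\Pi_pz(t))\ge m_p(t)-h^2$, then (A.13) gives $\|P_px-y_j\|\le Ch$. For these indices,

$$\big\|\nabla\Lambda_{j,t}-\nabla\Psi_t(\Pi_pz(t))\big\|\le Ch. \tag{A.14}$$

*Step 2: implementing one plane.* Let $\Lambda(Z)=\langle w,Z\rangle+b$ be one of these affine functions, and put $(Wz)_p=\langle w,\Pi_pz\rangle$. Denote the third channel by $s$. For each coordinate $i$ of $w$, let $(E_iz)_p=(\Pi_pz)_i$ and

$$S_i(z,s)=(E_i^{\mathrm T}s,\,-E_iz).$$

For $\eta>0$, the operator $\exp(\eta w_iS_i)$ shifts one channel, rotates it with $s$, and shifts it back. It is a product of orthogonal $3\times3$ convolutions. So is $\mathcal O=\prod_i\exp(\eta w_iS_i)$.

In the expansion of $\mathcal O$ in $\eta$, terms of even degree preserve the splitting into $z$ and $s$, and terms of odd degree exchange the two parts. The third output channel of $\mathcal O$ is therefore

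$$\mathcal O_3(z,s)=\big(I+O(\eta^2)\big)s-\eta\big(W+O(\eta^2)\big)z .$$

These remainders are bounded in the $\ell^1$ norm of their kernels. The constants in $O(\cdot)$ may depend on $h$, but not on $n,x,t$.

Apply $\mathcal O$, replace the third channel by its maximum with $\eta b$, and apply $\mathcal O^{\mathrm T}$. The resulting nonexpansive map, which we call a *cut*, is

$$\Omega\mapsto\Omega+\mathcal O_3^{\mathrm T}(\eta b-\mathcal O_3\Omega)_+ .$$

For bounded $z$ and $\sigma$, it sends $(z,\eta\sigma)$ to

$$\Big(z-\eta^2W^{\mathrm T}\pi+O(\eta^4),\ \ \eta(\sigma+\pi)+O(\eta^3)\Big),\qquad
\pi_p=\big(\Lambda(\Pi_pz)-\sigma_p\big)_+, \tag{A.15}$$

with remainders in the maximum norm.

*Step 3: one time step.* A *sweep* at time $t$ subtracts $\eta h^2$ from the third channel and then applies the cuts for $\Lambda_{1,t},\dots,\Lambda_{J,t}$. We apply it to the reference state $\Omega(t)=(z(t),\eta m(t))$.

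Let $\pi_{pj}$ be the successive increments of the running maximum of

$$m_p(t)-h^2,\quad\Lambda_{1,t}(\Pi_pz(t)),\quad\dots,\quad\Lambda_{J,t}(\Pi_pz(t)).$$

They are nonnegative and sum to $h^2$. They vanish unless (A.14) applies. Each cut changes $z$ by $O(\eta^2)$, so induction on $j$ in (A.15) shows that the sweep returns

$$\Big(z(t)-\eta^2\sum_{p,j}\pi_{pj}\Pi_p^{\mathrm T}\nabla\Lambda_{j,t}+O(\eta^4),\ \ \eta m(t)+O(\eta^3)\Big).$$

Put $\tau=\eta^2h^2$. By (A.12) and (A.14), the first part equals $z(t)+\tau z'(t)$ up to an error of at most $C\tau h+O(\eta^4)$ in each entry. The function $m(t)$ is Lipschitz in $t$, uniformly in $n$ and $x$. Hence the output of the sweep differs from $\Omega(t+\tau)$ by at most

$$n\tau\big(Ch+O(\eta)\big) \tag{A.16}$$

in Euclidean norm.

*Step 4: conclusion.* The first layer sends $x$ to $(x,0,0)$, which is within $n\big((A+S)t_0+O(\eta)\big)$ of $\Omega(t_0)$. Apply the sweeps at times $t_0,t_0+\tau,\dots$ for as long as the next time is at most $\pi/2-t_0$. There are at most $\pi/(2\tau)$ sweeps. Each is nonexpansive, so the errors (A.16) add without amplification.

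The last layer selects the second channel. Its distance from $N(x)$ is at most

$$n\big[(A+2S)t_0+(1-c)S+Ch+O(\eta)\big].$$

Choose $\ell$ large, $c$ close to one and $t_0$ small. Then choose $h$ small, and finally $\eta$ small. This proves (2.6). □

### A.5 Proof of Theorem 2.4

*Proof.* Each network is an admissible competitor at every size. This gives "$\ge$" in both identities.

For the converse, fix $\ell$ and an admissible map $N^0$ on $\mathbb R^B$. Let $\bar N$ be its block average (A.2). By (A.1),

$$n^2\mathcal E_n(\bar N)\le\ell^{-2}\sum_p\mathbb E\big\|P_p(Y^{(n)}-X^{(n)})-N^0(P_pY^{(n)})\big\|^2 .$$

By stationarity, a block that does not wrap around the boundary contributes exactly $\mathcal E_\ell(N^0)$ to the right side. At most $2\ell n$ blocks wrap around. Each contributes a bounded amount, because $N^0$ is Lipschitz and the second moments are finite. Hence

$$\limsup_n\mathcal E_n(\bar N)\le\mathcal E_\ell(N^0).$$

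By Theorem 2.2 or Theorem 2.3, choose a network $N'$ that approximates $\bar N$ as in (2.6). Let $[x]_A$ denote $x$ clipped to $[-A,A]$. Both maps are $L$-Lipschitz, so every $x$ satisfies

$$\|N'(x)-\bar N(x)\|\le\varepsilon n+2L\|x-[x]_A\|.$$

Minkowski's inequality gives

$$\limsup_n\mathcal E_n(N')^{1/2}\le\mathcal E_\ell(N^0)^{1/2}+\varepsilon+2L\big(\mathbb E(|Y_0|-A)_+^2\big)^{1/2}.$$

Let $A\to\infty$ and $\varepsilon\to0$, and take the infimum over $\ell$ and $N^0$. □

### A.6 Proof of Proposition 3.1

*Proof.* (1) By Theorem 2.1, $\frac12\|\cdot\|^2-g_\theta$ is strongly convex with 2-Lipschitz gradient. Thus $F$ is $C^1$ and $F+\frac\alpha2\|\cdot\|^2$ is $\alpha/2$-strongly convex. The definition of the conjugate also gives $F\ge\alpha g_\theta$, so $E$ is bounded from below. Consider

$$\mathcal L(u,v,b)=F(u)+\frac\lambda2\|f-v\|^2+\beta\langle b,Ru-v\rangle+\frac\beta2\|Ru-v\|^2 ,$$

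and write $\mathcal L_k=\mathcal L(u^k,v^k,b^k)$. For $k\ge1$, (2.1) gives $\beta b^k=\lambda(v^k-f)$. Therefore

$$\mathcal L_k=E(u^k)+\frac{\beta-\lambda}2\|Ru^k-v^k\|^2\ge\inf E .$$

The $u$-step minimizes $\mathcal L(\cdot,v^k,b^k)$ plus the nonnegative term $\frac12\langle u-u^k,(\alpha I-\beta R^{\mathrm T}R)(u-u^k)\rangle$. This sum is $\alpha/2$-strongly convex. The $v$-step minimizes a $(\lambda+\beta)$-strongly convex function. The $b$-step increases $\mathcal L$ by $\lambda^2\|v^{k+1}-v^k\|^2/\beta$. Combining the three steps,

$$\mathcal L_k-\mathcal L_{k+1}\ge\frac\alpha4\|u^{k+1}-u^k\|^2+\frac{(\beta-\lambda)(\beta+2\lambda)}{2\beta}\|v^{k+1}-v^k\|^2 .$$

The increments of $u^k$, $v^k$ and $b^k$ are thus square summable. The optimality condition of the $u$-step gives

$$\nabla E(u^{k+1})=-\alpha(u^{k+1}-u^k)+R^{\mathrm T}\big[(\beta+\lambda)(b^{k+1}-b^k)-\beta(b^k-b^{k-1})\big],$$

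which proves the claim.

(2) Put

$$e_k=\|u^k-\tilde u^k\|+\sqrt{\beta/\alpha}\,\big(\|v^k-\tilde v^k\|+\|b^k-\tilde b^k\|\big).$$

Since $\beta\|R\|^2\le\alpha$, the two denoiser inputs differ by at most $e_k$. The map $I-N_\theta$ is 2-Lipschitz, so $\|u^{k+1}-\tilde u^{k+1}\|\le2e_k+\varepsilon n$.

The new differences in $v$ and $b$ are the multiples $\beta/(\lambda+\beta)$ and $\lambda/(\lambda+\beta)$ of

$$R(u^{k+1}-\tilde u^{k+1})+b^k-\tilde b^k.$$

Hence $e_{k+1}\le5e_k+2\varepsilon n$. Since $e_0=0$, the bound follows. □

### A.7 Proof of Proposition 3.2

*Proof.* We regard images as $n\times n$ matrices, so $\|\cdot\|$ is the Frobenius norm. We omit the superscript $(n)$.

Let $\mathcal P$ be the Euclidean projection onto the matrices with largest singular value at most $3\sqr n$. It is a 1-Lipschitz gradient field. By the standard Gaussian matrix bound [4, Theorem II.13], the largest singular value of $\xi$ is at most $3\sqrt n$ with probability at least $1-e^{-n/2}$.

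On that event, $Y$ has at most one singular value above $3\sqrt n$, since $X$ has rank one. Thus

$$\xi-\mathcal P(Y)=(Y-\mathcal P(Y))-X$$

has rank at most two and largest singular value at most $6\sqrt n$. Its squared norm is at most $72n$. The complementary event contributes $o(n^2)$ to the expectation, by the Cauchy–Schwarz inequality and $\|\xi-\mathcal P(Y)\|\le\|\xi\|+3n$. Therefore $\mathcal E_n(L\mathcal P)\to(1-L)^2$, which proves the first claim.

Now let $N$ have the form (3.1), with all $w_j\ne0$, and set

$$\rho^2=\mathcal E_n(N)=n^{-2}\,\mathbb E\|N(Y)-\xi\|^2.$$

Put $\Sigma=\sum_j\|w_j\|^2\le n^2$ and $\vartheta_j=1-\psi_j'(\langle w_j,Y\rangle)\in[0,2]$. The derivative exists almost surely. Gaussian integration by parts in $\xi$ gives

$$\Sigma-\sum_j\|w_j\|^2\,\mathbb E\vartheta_j=\mathbb E\langle N(Y),\xi\rangle\ge(1-\rho)n^2 .$$

Hence $\Sigma\ge(1-\rho)n^2$ and $\sum_j\|w_j\|^2\,\mathbb E\vartheta_j\le\rho n^2$.

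Next, $\langle w_j,X\rangle=\zeta^{\mathrm T}w_j\zeta'$. Integration by parts in $\zeta$ gives

$$\mathbb E\langle N(Y),X\rangle=\Sigma-\sum_j\mathbb E\big[\|w_j\zeta'\|^2\vartheta_j\big].$$

We have $\mathbb E\|w_j\zeta'\|^4\le3\|w_j\|^4$ and $\vartheta_j^2\le2\vartheta_j$. Two applications of the Cauchy–Schwarz inequality bound the last sum by

$$\sqrt6\sum_j\|w_j\|^2\sqrt{\mathbb E\vartheta_j}\le\sqrt{6\rho}\;n^2 .$$

Finally, $\mathbb E\langle N(Y),X\rangle=\mathbb E\langle N(Y)-\xi,X\rangle\le\rho n^2$. Combining these inequalities yields $2\rho+\sqrt{6\rho}\ge1$, and hence $\rho>1/10$. □
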